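\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\SYK}{{\rm SYK}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\sH}{{\sf H}}

\title{\bf The Uncolored Tensor Model has SYK Thermodynamics in the Planar Large-$D$ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quartic uncolored Majorana tensor model with global symmetry $O(D)\times O(n)\times O(n)$, which has no disorder. We prove that when $n\to\infty$ first and $D\to\infty$ afterwards, its free energy per fermion tends to that of the SYK model at every temperature. In this limit the two models therefore have the same spectral edges and, on the exponential scale, the same density of states. We do not expand in the coupling, and we do not assume that the symmetries are unbroken. First, we derive the matrix-valued Schwinger-Dyson equation from the anticommutation relations and the thermal boundary condition. Secondly, we prove a sharp inequality for the tetrahedral invariant, organized by time reversal, which rules out a symmetry-breaking phase of lower free energy. The order of limits is essential to our proof, and the case $D=n$ is not covered.
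\end{abstract}

\section{Introduction}

Holographic tensor models \cite{witten,KT} were proposed as a way of getting the physics of the Sachdev-Ye-Kitaev (SYK) model \cite{SYK} from a single Hamiltonian, with no average over couplings. Krishnan, Pavan Kumar and Sanyal \cite{KKS} tested this on the spectrum of the uncolored model with 27 fermions. They found level repulsion, but also gaps and large degeneracies, and they left open which features survive when the number $N$ of fermions is large. The most basic form of this question is whether the large-$N$ density of states is that of SYK, all the way to the edge of the spectrum.

The dominance of melonic diagrams does not settle this. It is a statement about each order of perturbation theory, and it leads to a Schwinger-Dyson equation for an $N\times N$ matrix of two-point functions. The SYK equation follows if one \emph{assumes} that this matrix is a multiple of the identity, as in \cite{KMPT}. Such an assumption can fail. A two-flavor version of the model has a symmetric solution of SYK form, but a symmetry-breaking solution takes over at low temperature \cite{KKTZ}. Melonic models can also have first order transitions \cite{AFS}, which no linear stability analysis would detect.

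For SYK itself, the free energy has recently been computed rigorously, at high temperature in \cite{GPSZ} and at all temperatures in \cite{He}. Both proofs rest on the randomness of the couplings. For the uncolored model, the best rigorous information known to us is the energy bound of \cite{KMPT}. In our normalization it is asymptotically $|E|\le N/16$, while the SYK edge is at about $0.0406\,N$.

In this paper we prove that the two free energies agree at every temperature. We work in Ferrari's version of the melonic limit \cite{ferrari,AFS}, where two of the three indices have range $n\to\infty$ and the range $D$ of the third is sent to infinity afterwards. There are two obstacles.

Firstly, we must control every possible pattern of symmetry breaking. We do this with an inequality that bounds the melon diagram by the parts of the two-point function that are even and odd under time reversal (section \ref{sec:melon}). It allows us to compare the tensor model with a simpler system in which causality forbids the odd part (sections \ref{sec:bath} and \ref{sec:free}).

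Secondly, the Schwinger-Dyson equation must be derived with no random couplings to integrate by parts. We integrate by parts in the fermions instead, using their anticommutators in real time (section \ref{sec:SD}). This is where the order of limits is used.

\section{SYK vs the Uncolored Model}

Take $N=Dn^2$ Majorana fermions $\psi^{abc}$, with $1\le a\le D$ and $1\le b,c\le n$. We call $a$ the flavor, abbreviate $(a,b,c)$ to $i$, and normalize $\{\psi_i,\psi_j\}=\delta_{ij}$. The Hamiltonian is
\begin{equation}
H=\frac{1}{4\sqrt N}\sum \psi^{abc}\psi^{ab'c'}\psi^{a'bc'}\psi^{a'b'c}-\text{const},
\end{equation}
with the constant chosen to make it traceless. The exchange $\psi^{abc}\to\psi^{acb}$ reverses the sign of $H$. This is the spectral mirror symmetry of \cite{KKS}.

We write $\tr$ and $\|\cdot\|_2$ for the normalized trace and Hilbert-Schmidt norm, and $\Tr$ and $\|\cdot\|_\HS$ for the unnormalized ones. Constants $C$ do not depend on $D$ or $n$. The operator $\sum_i|[H,\psi_i]|^2$ is a constant minus a positive combination of Casimirs \cite[section 3.2]{KMPT}, which for $D\le n$ gives
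\begin{equation}\label{apriori}
\sum_i|[H,\psi_i]|^2\le CN,\qquad \|H\|\le CN .
\end{equation}
Our object of interest is $p_{D,n}(\beta)=N^{-1}\log\tr e^{-\beta H}$.

The SYK Hamiltonian is $\sum_{i<j<k<l}J_{ijkl}\psi_i\psi_j\psi_k\psi_l$, with independent centered Gaussian couplings of variance $6/N^3$. For $0\le\tau\le1$ and $\omega\in\pi(2\mathbb Z+1)$, set
\[
k_E(\tau)=\frac{e^{-E\tau}}{1+e^{-E}},\qquad \hat g(\omega)=-i\int_0^1e^{i\omega\tau}g(\tau)\,d\tau .
\]
We quote Lemma 2.4 and Theorem 1.1 of \cite{He}. For each $\beta\ge0$ there is a unique $g_\beta=\int k_E\,\rho(dE)$, with $\rho$ an even probability measure, such that $\hat g_\beta=(\omega+\beta^2\widehat{g_\beta^3})^{-1}$. It depends continuously on $\beta$. The disorder average of $N^{-1}\log\tr e^{-\beta H_\SYK}$ tends to
\begin{equation}\label{psyk}
p_\SYK(\beta)=\int_0^\beta \frac u4\int_0^1 g_u(\tau)^4\,d\tau\,du .
\end{equation}
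We put $e_\SYK=\lim_{\beta\to\infty}p_\SYK(\beta)/\beta$, which is numerically $0.04063\ldots$

\begin{theorem}\label{main}
For every $\beta\ge0$,
\begin{equation}\label{maineq}
\lim_{D\to\infty}\ \limsup_{n\to\infty}\ |p_{D,n}(\beta)-p_\SYK(\beta)|=0 .
\end{equation}
Consequently there is a function $n_0(D)$ such that the following hold as $D\to\infty$ with $n\ge n_0(D)$. The extreme eigenvalues of $H$ are $\pm(e_\SYK+o(1))N$. For $0\le e<e_\SYK$, the fraction of eigenvalues above $eN$ is
\[
\exp\Big(-N\sup_{\beta\ge0}\,[\beta e-p_\SYK(\beta)]+o(N)\Big).
\]
\end{theorem}

The consequences follow quickly from \eqref{maineq}. By \eqref{apriori} the $p_{D,n}$ are uniformly Lipschitz, so a diagonal choice of $n_0$ gives convergence for all $\beta$ at once. By mirror symmetry they are even. The edges follow from $0\le\beta\|H\|/N-p_{D,n}(\beta)\le\log2$. The level counting is the G\"artner-Ellis theorem, which applies because $p_\SYK$ is differentiable. The rest of the paper proves \eqref{maineq}.

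\section{Time Reversal and the Melon}\label{sec:melon}

View a vector in $\mathbb C^N$ as a list of $D$ matrices of size $n$, and define the vertex
\[
{\sf t}(\alpha\otimes\beta\otimes\gamma)_a=N^{-1/2}\sum_e\alpha_e\beta_a^T\gamma_e .
\]
It satisfies ${\sf t}{\sf t}^T=1$. For $N\times N$ matrices put $Z\cdot Z'=\tr Z^TZ'$ and
\[
\cT(A,B,C)={\sf t}(A\otimes B\otimes C){\sf t}^T,\qquad \cT(G)=\cT(G,G,G),\qquad \Phi(G)=G\cdot\cT(G).
\]
These are the melonic self-energy and the melon vacuum diagram of \cite{KMPT,BG}. A matrix in $M_D\otimes M_n\otimes M_n$ is itself a tensor with three legs. In real orthonormal bases of the three factors,
\begin{equation}\label{tet}
Z\cdot\cT(A,B,C)=\sum Z^{xyz}B^{xy'z'}A^{x'yz'}C^{x'y'z}.
\end{equation}
By Cauchy-Schwarz, such a \emph{tetrahedral contraction} is at most the product of the four Euclidean norms. One of these may be replaced by the operator norm of that tensor as a map from any one leg to the other two. We call this the \emph{cut bound}.

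A Euclidean two-point function is a Hermitian matrix $G=S+iA$, with $S$ real symmetric and $A$ real antisymmetric. Time reversal changes the sign of $A$.

\begin{theorem}\label{ineq}
For all $D,n$ and every Hermitian $G=S+iA$, we have $\Phi(G)\le\|S\|_2^4+\|A\|_2^4$.
\end{theorem}

Equality holds for $G=g+k\,\sigma_y\otimes\sigma_z\otimes1$ with any real $g,k$.

\begin{proof}
Split each leg into symmetric ($0$) and antisymmetric ($1$) matrices. Then $G=\sum_pi^{|p|}Z_p$ with real $Z_p$, where $p$ runs over the vertices of the cube $\{0,1\}^3$. With $x_p=\|Z_p\|_2^2$, the right side of the theorem is
\[
\sum_px_p^2+2\sum_{\rm diag}x_px_{p'},
\]
the second sum being over the twelve face diagonals. We give each edge of the cube the direction $i$ in which its ends differ, and each diagonal the direction in which its ends agree.

Let $M^i_{pq}$ be the contraction of $Z_p$ and $Z_q$ along leg $i$. It is an operator on the other two legs, and $\Gamma$ will denote transposition of one of them. Let $\rho_i(p)$ be the contraction of two copies of $Z_p$ along the other two legs. Define
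\[
e_i(p)^2=\tfrac12\|M^i_{pp}-M^{i\,\Gamma}_{pp}\|_\HS^2,\qquad u_i(p)^2=x_p^2-\Tr\rho_i(p)^2,\qquad Q_p=x_p^2-\Phi(Z_p).
\]
Since $\Phi(Z_p)=\langle M^i_{pp},M_{pp}^{i\,\Gamma}\rangle$ and $\|M^i_{pp}\|_\HS^2=\Tr\rho_i(p)^2$, we have $Q_p=e_i(p)^2+u_i(p)^2$ for each $i$.

We first show that
\begin{equation}\label{monog}
e_i(p)\le u_j(p)\qquad(i\ne j),
\end{equation}
which is a monogamy inequality in the spirit of \cite{CKW}. Take $i=1$, $j=2$, and slice $Z_p$ into matrices $z_x$ along its first leg. The Lorentzian length $\ell(\rho)=((\Tr\rho)^2-\Tr\rho^2)^{1/2}$ obeys the reverse triangle inequality on positive matrices. So the ordinary and the reverse triangle inequalities give
\[
e_1(p)\le\sum_x\ell(z_xz_x^T)\le\ell\Big(\sum_xz_xz_x^T\Big)=u_2(p).
\]

Now expand $\Phi(G)$. The four tensors in a nonzero term of \eqref{tet} have labels
\[
p,\qquad p+(0,\beta,\gamma),\qquad p+(\alpha,0,\gamma),\qquad p+(\alpha,\beta,0)\pmod 2 .
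\]
\begin{itemize}
\item The terms with $\alpha=\beta=\gamma=0$ give $\sum_p\Phi(Z_p)$.
\item When exactly one of $\alpha,\beta,\gamma$ is $1$, each edge $pq$ contributes
\[
-2\langle M^i_{pp},M^{i\,\Gamma}_{qq}\rangle\le-2c_{pq}+2e_i(p)e_i(q),\qquad c_{pq}=\langle M^i_{pp},M^i_{qq}\rangle\ge0 .
\]
\item The terms with $(\alpha,\beta,\gamma)=(1,0,1)$ or $(1,1,0)$ pair the two diagonals of a face. They sum to at most $2\sum\|M^i_{pp'}\|_\HS^2$, over the diagonals of directions $2$ and $3$.
\item The terms with $\beta=\gamma=1$ sum to $\sum_r\langle K_r,K^\Gamma_{r+(0,1)}\rangle\le\sum_r\|K_r\|_\HS^2$. Here $r\in\{0,1\}^2$, $\bar r=r+(1,1)$ and $K_r=M^1_{0r,0\bar r}-M^1_{1r,1\bar r}$. The squares give $2\sum\|M^1_{pp'}\|_\HS^2$ over the diagonals of direction $1$. Contracting legs $2$ and $3$ first shows that
\[
2|\langle M^1_{0r,0\bar r},M^1_{1r,1\bar r}\rangle|\le c_{0r,1r}+c_{0\bar r,1\bar r}.
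\]
So the cross terms are absorbed by the $-2c_{pq}$ of direction $1$.
\end{itemize}
Next, $\|M^i_{pp'}\|_\HS^2=\Tr\rho_i(p)\rho_i(p')\le x_px_{p'}-u_i(p)u_i(p')$, by Cauchy-Schwarz twice. It therefore remains to prove
\begin{equation}\label{cube}
2\sum_{\rm edges}e_i(p)e_i(q)\le\sum_pQ_p+2\sum_{\rm diag}u_i(p)u_i(p').
\end{equation}
Fix $q$, let $p_i$ be its neighbor in direction $i$, and set $t_i=e_i(p_i)$ and $m=\max_ie_i(q)$. By \eqref{monog}, $m^2+\sum_ie_i(q)^2\le2Q_q$. Hence
\[
\sum_ie_i(q)t_i\le\frac{m^2}2+\frac12\Big(\sum_it_i\Big)^2\le Q_q+\frac12\sum_i\big(t_i^2-e_i(q)^2\big)+\sum_{i<j}t_it_j .
\]
Sum over $q$. The middle terms cancel. By \eqref{monog}, $t_it_j\le u_k(p_i)u_k(p_j)$ with $k$ the third direction, and each diagonal arises from two vertices $q$. This gives \eqref{cube}.
\end{proof}

\section{Adding a Bath}\label{sec:bath}

We will trade the interaction gradually for a bath of free fermions. This is an analog of Guerra's interpolation, in the Hamilton-Jacobi form used by Mourrat \cite{guerra}. We set $s=\beta^2$ and give the thermal circle length one.

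\subsection{Kernels}

Fix a free ultrafilter in $n$ for each $D$, and one in $D$, and write $\Lim$ for the iterated limit. It suffices to show that $\Lim p_{D,n}=p_\SYK$ for every such choice. All limits in $n$ and $D$ below are along these ultrafilters. Let $\cal U$ be the von Neumann algebra of bounded families of $N\times N$ matrices, modulo those with $\Lim\|\cdot\|_2=0$. Let $\cN\subset\cal U$ be generated by the bounded products $w\otimes x\otimes y$. Transposition and $\cT$ pass to $\cal U$ and preserve $\cN$.

Let $\cC$ be the cone of kernels $\Sigma(\tau)=\int k_E(\tau)\rho(dE)$, where $\rho$ is a positive $\cal U$-valued measure with $\rho(-dE)=\rho(dE)^T$. Let $\cC_1$ consist of those whose mass $\rho(\mathbb R)$ is at most $1$. The map $\cT$, applied pointwise in $\tau$, preserves $\cC$. We write
\[
(\Sigma,G)=\int_0^1\Sigma\cdot G\,d\tau,\qquad \Sigma^R(t)=\Sigma(it)+\Sigma(1+it)=\int e^{-iEt}\rho(dE).
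\]
Then $\hat\Sigma(\omega)=\int\rho(dE)/(\omega+iE)$ is the Laplace transform of $\Sigma^R$. By the Herglotz representation there is a unique $G=G[\Sigma]\in\cC$, of mass $1$, with $\hat G=(\omega+\hat\Sigma)^{-1}$. Equivalently, with convolutions over $[0,t]$,
\begin{equation}\label{retarded}
\dot G^R=-\Sigma^R*G^R=-G^R*\Sigma^R,\qquad G^R(0)=1 .
\end{equation}
In Euclidean time, $G'$ is the antiperiodic convolution of $\Sigma$ and $G$. Thus $G$ is Lipschitz and $\tr G'(0)=-(\Sigma,G)$.

Suppose that $\sigma\in\cC$ is scalar, $g=G[\sigma]$ and $\delta=G[\Sigma]-g$. Then $\hat\Sigma-\hat\sigma=-\hat G^{-1}\hat\delta/\hat g$. For $\omega>0$ we have ${\rm Re}\,\hat G^{-1}\ge\omega$ and $1/\hat g\ge\omega$, and both inequalities reverse for $\omega<0$. Parseval's identity gives
\begin{equation}\label{monotone}
\sum_\omega\omega^2\|\hat\delta(\omega)\|_2^2\le-\int_0^1\tr\,\delta\,(\Sigma-\sigma)\,d\tau .
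\end{equation}

\subsection{The Model with a Bath}

A \emph{bath} is a finite list of modes $(E,V)$. Each mode has an energy $E\in\mathbb R$, a coupling $V\in\cal U$ and its own vector $b$ of $N$ complex fermions. Put
\begin{gather*}
\sH=\sqrt s\,H+\sum_{\rm modes}\big(E\,b^*b+\psi^TVb+b^*V^*\psi\big),\qquad
\Sigma=\sum_{\rm modes}\big(VV^*k_E+(VV^*)^Tk_{-E}\big),\\
F(s,\Sigma)=\Lim\frac2N\log\frac{\tr e^{-\sH}}{\tr e^{-\sum Eb^*b}} .
\end{gather*}
At finite size let $G_{ij}(\tau)=\langle\psi_i(\tau)\psi_j\rangle$. The equation $\partial_\tau b=-Eb-V^*\psi$ and antiperiodicity give $\langle b\,\psi^T\rangle=\int_0^1k_E(1-\tau)V^*G(\tau)\,d\tau$. Hence
\begin{equation}\label{grad}
-\frac2N\langle\psi^T\delta V\,b+{\rm h.c.}\rangle=(\delta\Sigma,G),
\end{equation}
where $\delta\Sigma$ is the first order change of $\Sigma$. Interpolating between two baths, and using $0\le G\le1$ and \eqref{apriori}, we get
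\begin{equation}\label{lip}
|F(s,\Sigma)-F(s',\Sigma')|\le C|\sqrt s-\sqrt{s'}|+\int_0^1\|\Sigma-\Sigma'\|_2\,d\tau .
\end{equation}
So $F$ depends on the bath only through $\Sigma$, and it extends by continuity to $\cC$. At $s=0$ the model is Gaussian:
\[
F(0,\Sigma)=2\sum_{\omega>0}\tr\log|1+\hat\Sigma(\omega)/\omega|,
\]
and the derivative of this expression in the direction $\delta\Sigma$ is $(\delta\Sigma,G[\Sigma])$.

The following statement is proved in section \ref{sec:SD}.

\begin{proposition}\label{SD}
Let $s>0$, and take a bath whose couplings lie in $\cN$. There is a $G\in\cC$ with values in $\cN$ such that
\begin{equation}\label{SDeq}
G=G[\Sigma+s\cT(G)].
\end{equation}
Moreover, if the couplings are changed by elements $\delta V$ of the von Neumann algebra generated by $G$, and $\Sigma'$ is the new kernel, then for all $s'\ge0$
\begin{equation}\label{subgrad}
F(s',\Sigma')\ge F(s,\Sigma)+\frac{\sqrt{ss'}-s}{2}\int_0^1\Phi(G)\,d\tau+(\Sigma'-\Sigma,G)-2\sum_{\rm modes}\|\delta V\|_2^2 .
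\end{equation}
\end{proposition}

\section{The Free Energy}\label{sec:free}

\subsection{A Comparison Problem}

Replace the melon by the right side of Theorem \ref{ineq}. The corresponding self-energy is
\[
\cT_0(G)=\|S\|_2^2\,S-i\|A\|_2^2\,A=\tfrac12\tr(G^TG)\,G+\tfrac12\tr(G^2)\,G^T .
\]
The second form shows that $\cT_0(G)\in\cC_1$ whenever $G\in\cC$ has mass $1$. For $\Xi=\Xi_S+i\Xi_A$, define the convex functional
\[
I(\Xi)=\frac34\int_0^1\big(\|\Xi_S\|_2^{4/3}+\|\Xi_A\|_2^{4/3}\big)\,d\tau .
\]
Its gradient is the pointwise inverse of $\cT_0$. Theorem \ref{ineq} says that
\begin{equation}\label{fenchel}
(\cT_0(G),G)-\frac14\int_0^1\Phi(G)\,d\tau\ge I(\cT_0(G)).
\end{equation}

\begin{lemma}\label{var}
The supremum ${\cal F}(s)=\sup_{\Xi\in\cC_1}[F(0,s\Xi)-sI(\Xi)]$ is attained at $\Xi=g^3$, where $g=g_{\sqrt s}$, and equals $2p_\SYK(\sqrt s)$.
\end{lemma}

\begin{proof}
Let $s>0$. Kernels in $\cC_1$ are bounded, and equicontinuous inside $(0,1)$. The sum defining $F(0,\cdot)$ converges uniformly. So a maximizing sequence has a limit $\Xi$ which is a maximizer, once $\cal U$ is replaced by an ultrapower. The replacement is harmless, because $\Xi$ will turn out to be scalar.

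Let $G=G[s\Xi]$ and define $G_1$ by $\Xi=\cT_0(G_1)$. Varying $\Xi$ towards $\cT_0(G)$ gives $(\cT_0(G)-\cT_0(G_1),G-G_1)\le0$. But $\cT_0$ is the gradient of a strictly convex function. Hence $G_1=G$, that is, $G=G[s\cT_0(G)]$.

Now continue to real time. The antisymmetric part of $G^R(t)$ is $i\alpha(t)$, with $\alpha(t)=A(it)-A(-it)$. The antisymmetric part of $\Xi^R(t)$ is $-i$ times the difference of the values of $(A\cdot A)A$ at $it$ and $-it$. Its norm is therefore at most $C\|\alpha(t)\|_2$. Subtracting the transpose of the second equation in \eqref{retarded} from the first gives
\[
\|\dot\alpha(t)\|_2\le C\int_0^t\|\alpha(t')\|_2\,dt',\qquad\alpha(0)=0 .
\]
So $\alpha=0$, the spectral measure is symmetric, and $A=0$.

The right side of \eqref{monotone} is then $-s(\cT_0(G)-\cT_0(g),G-g)\le0$. This forces $G=g$. Finally, $\cal F$ is Lipschitz, and its derivative is almost everywhere $(g^3,g)-I(g^3)=\frac14\int g^4$. Comparison with \eqref{psyk} completes the proof.
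\end{proof}

\subsection{Upper Bound}

We claim that for $\Sigma\in\cC$ with values in $\cN$,
\begin{equation}\label{hopf}
F(r,\Sigma)\le\sup_{\Xi\in\cC_1}\,[F(0,\Sigma+r\Xi)-rI(\Xi)].
\end{equation}
By \eqref{lip} we may assume that $\Sigma$ comes from a bath. Fix $\eta>0$. Choose a finite symmetric set of energies such that rounding the measure of any $\Xi\in\cC_1$ to this set changes $\Xi$ by at most $\eta$ in mean square. At each of these energies add a mode with a small scalar coupling $\sqrt\gamma$.

We now lower the coupling from $r$ to $\eta$ in steps of size $h$. At the point $(r_j,\Sigma_j)$ take $G$ from Proposition \ref{SD}, and let $\Xi_j=\sum_E\rho_Ek_E$ be the rounding of $\cT_0(G)$. Change the couplings $\sqrt\gamma$ to $(\gamma+h\rho_E/2)^{1/2}$. The new kernel is $\Sigma_{j+1}=\Sigma_j+h\Xi_j$, and it can again be realized by a bath containing the modes $(E,\sqrt\gamma)$. By \eqref{subgrad} and \eqref{fenchel},
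\[
F(r_j-h,\Sigma_{j+1})\ge F(r_j,\Sigma_j)+hI(\Xi_j)-C\eta h-C_{\gamma,\eta}h^2 .
\]
Sum over $j$ and put $\Xi=\frac hr\sum_j\Xi_j\in\cC_1$. Convexity gives $rI(\Xi)\le h\sum_jI(\Xi_j)$. Sending $h$, $\gamma$ and $\eta$ to zero in this order, and using \eqref{lip}, proves \eqref{hopf}.

Using the convexity of $I$ once more, we obtain for $0\le r\le s$ and $\cN$-valued $\Xi\in\cC_1$
\begin{equation}\label{upper}
F(r,(s-r)\Xi)\le{\cal F}(s)+(s-r)I(\Xi).
\end{equation}
At $r=s$ this is the upper bound in Theorem \ref{main}.

\subsection{Lower Bound}

Fix $s>0$ and write $\sigma=g^3=\int k_E\,\mu(dE)$, a kernel of mass $1/4$. The function
\[
y(r)={\cal F}(s)+(s-r)I(\sigma)-F(r,(s-r)\sigma)
\]
is continuous and nonnegative on $[0,s]$, and $y(0)=0$ by Lemma \ref{var}. We need $y(s)=0$. It is enough to show that for each $\eta>0$ there is a $y_0>0$ such that
\begin{equation}\label{dini}
0<r\le s-\eta,\quad y(r)\le y_0\quad\Longrightarrow\quad y(r+h)\le y(r)+O(h^2).
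\end{equation}

We will use the fact that the support of $\mu$ has a finite accumulation point. Indeed, $\mu$ is equivalent to $\rho*\rho*\rho$, where $\rho$ is the even measure of $g$. If its support were discrete, $\rho$ would have an atom, and $\mu$ would have one at the same place. Then $\hat g$ and $\hat\sigma$ would share a pole, contradicting $\hat g\,(\omega+s\hat\sigma)=1$.

Approximate $\sigma$ by scalar kernels $\sigma_j=\sum_E\mu_Ek_E$ with finitely many energies. Let $G_j$ be given by Proposition \ref{SD} at $(r,(s-r)\sigma_j)$, and put
\[
\delta_j=G_j-g,\qquad d_j=\sup_\tau\|\delta_j(\tau)\|_2,\qquad Y_E=\int_0^1k_E\,\delta_j^T\,d\tau .
\]

First we show that $d_j$ is small. Multiply the couplings by $(1+\theta Y_E)^{1/2}$, which adds $\Xi=\theta\sum_E\mu_EY_Ek_E$ to $\sigma_j$. Compare \eqref{subgrad} with \eqref{upper}, using $I(\sigma+\Xi)\le I(\sigma)+(\Xi,g)+C\theta^{4/3}$. The result is
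\[
(s-r)\,\theta\sum_E\mu_E\|Y_E\|_2^2\le y(r)+C\theta^{4/3}+o(1)\qquad(j\to\infty).
\]
With $\theta=y_0^{3/4}$, the sum is at most $C_\eta y_0^{1/4}+o(1)$. Now the $\delta_j$ are uniformly Lipschitz. If the sum tends to zero along some sequence, any ultralimit $\delta$ has $\int k_E\,\delta\,d\tau=0$ on the support of $\mu$. By analyticity this holds for all $E$, so $\delta=0$. Therefore $\limsup d_j$ is as small as we like when $y_0$ is small.

Next we show that $d_j\to0$. The three maps $\cT(\cdot,1,1)$, $\cT(1,\cdot,1)$ and $\cT(1,1,\cdot)$ are normalized partial traces, hence orthogonal projections. It follows that $\tr\,\delta_j(\cT(G_j)-g^3)\ge-Cd_j^3$. Then \eqref{SDeq} and \eqref{monotone} give
\[
d_j^2\le C\sum_\omega\omega^2\|\hat\delta_j\|_2^2\le Cd_j^3+Cd_j\int_0^1|\sigma_j-\sigma|\,d\tau .
\]
For small $y_0$ this forces $d_j\to0$.

Finally, apply \eqref{subgrad} with $r$ increased by $h$ and the couplings rescaled, and let $j\to\infty$:
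\[
F(r+h,(s-r-h)\sigma)\ge F(r,(s-r)\sigma)-\tfrac34h\int_0^1g^4\,d\tau-O(h^2).
\]
Since $I(\sigma)=\frac34\int g^4$, this is \eqref{dini}. Theorem \ref{main} is now reduced to Proposition \ref{SD}.

\section{The Schwinger-Dyson Equation without Disorder}\label{sec:SD}

We will derive \eqref{SDeq} in its real time form \eqref{retarded}. Throughout this section $J=\sqrt s$.

\subsection{The Planar Limit}\label{sec:planar}

By Kaplansky's density theorem and a diagonal argument, we can represent the couplings by uniformly bounded matrices that are \emph{finite}. This means that for each $D$ they are finite sums of products $w\otimes x\otimes y$, with $w$ independent of $n$ and $x,y$ real and bounded in $n$.

Split each $b$ into two Majorana tensors and count their slices as further flavors. For each flavor let $u_a=(\psi^{abc}/\sqrt n)_{bc}$, and put
\[
X_a=\begin{pmatrix}0&u_a\\u_a^*&0\end{pmatrix},\qquad\epsilon=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
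\]
The matrix $n(u_au_a^*-\frac12)$ is the Casimir operator coupling the vector representation of $so(n)$ to $n$ spinors, and its eigenvalues are $O(n)$. Rotating the flavors, we get
\begin{equation}\label{bessel}
\Big\|\sum_ac_aX_a\Big\|\le C\Big(\sum_a|c_a|^2\Big)^{1/2}.
\end{equation}

To select a pure phase we perturb $\sH$, as described in appendix \ref{app}. The perturbation has two parts. The first consists of extra modes, coupled to $\psi$ by a finite matrix whose squared Hilbert-Schmidt norm is $o(N)$. The second, at fixed $D$, has norm $O(n)$ and changes $\dot X_a$ by $O(1/n)$ in norm. Neither affects $F$.

The \emph{constants} are the block diagonal numerical matrices generated by $\epsilon$ and by the factors ${\rm diag}(x,0)$, ${\rm diag}(0,y)$ of all the couplings, with their transposes. A \emph{word} is a product of constants and \emph{letters} $X_a(t)$, where $t$ is real time. The perturbation ensures that the normalized trace of each word has variance tending to zero as $n\to\infty$.

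Fix $D$ and let $\varphi(W)=\lim_n\langle\tr W\rangle$. This state satisfies the KMS condition $\varphi(WX_a(t))=\varphi(X_a(t-i)W)$. Its GNS vector $\Omega\in\cH$ is therefore separating for the von Neumann algebra $\cM$ generated by the words \cite{BR}. The constants generate a subalgebra $\cB$, whose elements can be moved cyclically under $\varphi$. There is a $\varphi$-preserving conditional expectation $\E$ onto $\cB$. We write $P=|\Omega\rangle\langle\Omega|$. Then
\[
\Tr(PW_1PW_2\cdots PW_m)=\varphi(W_1)\cdots\varphi(W_m),
\]
and we call the $W_j$ the \emph{faces} of this expression.

A \emph{line} is a flavor matrix $L$ with entries in $\cM\otimes\cM^{\rm op}$. It acts on flavor vectors $K$ of Hilbert-Schmidt operators on $\cH$, normed by $\|K\|^2=\sum_a\|K_a\|_\HS^2$, through $(x\otimes y)K_a=xK_ay$. Replacing each $x\otimes y$ by $xPy$ or by $yPx$ gives matrices $\hat L$ and $\check L$. The columns of $\hat L$ and the rows of $\check L$ have norm at most $\|L\|$. We put
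\[
\Theta(L)=\frac2D\sum_a\Tr P\hat L_{aa},\qquad\|L\|_2^2=\Theta(L^*L),\qquad\Pi=\tfrac12(1\otimes1-\epsilon\otimes\epsilon).
\]

The Heisenberg equation reads
\begin{equation}\label{eom}
\dot X_a=({\sf V}X)_a+\frac{iJ}{\sqrt D}\,\epsilon\sum_{e\le D}X_eX_aX_e ,
\end{equation}
where the cubic term is present only for $a\le D$. The constant line $\sf V$ is anti-Hermitian. On the flavors of the unperturbed system it differs from the bath generator ${\sf V}_0$ by a line with $\|\cdot\|_2\to0$. This difference consists of the perturbation and an ordering term $-iJ\epsilon/\sqrt D$. The derivative of the cubic term is the line $B[X]=B_1+B_2+B_3$, where for $a,b\le D$
\[
(B_1)_{ab}=\frac{iJ\delta_{ab}}{\sqrt D}\sum_e\epsilon X_e\otimes X_e,\quad
(B_2)_{ab}=\frac{iJ}{\sqrt D}\,\epsilon X_bX_a\otimes1,\quad
(B_3)_{ab}=\frac{iJ}{\sqrt D}\,\epsilon\otimes X_aX_b .
\]
These commute with $\Pi$. The first is Hermitian and the other two are anti-Hermitian. Define the Jacobian $R$ by
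\[
\partial_tR(t,t')=({\sf V}+B[X(t)])R(t,t'),\qquad R(t',t')=\Pi .
\]
At fixed $D$ its Dyson series is an absolutely convergent sum of tensor products of words.

The anticommutation relations take the following form. For every word $W$,
\begin{equation}\label{pauli}
\varphi(X_a(t)W)+\varphi(WX_a(t))=2\Tr(P\,\partial W),
\end{equation}
where $\partial W$ is the sum over all ways of replacing one letter $X_b(t')$ of $W$ by $\hat R_{ba}(t',t)$.

To see this at finite $n$, note that the anticommutator of a fermion at time $t$ with $X(t')$ solves the linearization of \eqref{eom}. Its initial value comes from $\{(X_a)_{ij},(X_a)_{kl}\}=n^{-1}(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})$, for $i,j$ in opposite blocks. The first term splits the trace into two normalized traces, which factorize. The restriction on $i,j$ produces $\Pi$. The fermionic sign is $+$, because only even words have nonzero trace. The second term gives $\frac1{2n^2}\sum_{ij}(W_1)_{ij}(W_2)_{ij}=O(1/n)$.

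\subsection{Bounding the Jacobian}\label{sec:jac}

The next lemma is a fermionic counterpart of the Haagerup-Pisier inequality \cite{HP}. Its proof uses \eqref{pauli} only at equal times.

\begin{lemma}\label{khin}
For Hermitian operators $y_a$ on any Hilbert space,
\[
\Big\|\sum_aX_a\otimes y_a\Big\|\le12\,\Big\|\sum_ay_a^2\Big\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $W$ be a homogeneous polynomial of degree $k$ in the $X_a$. Let $d_aW$ be the sum over all ways of replacing one $X_a$ by $P$. In $\varphi(WW^*)$, move the letters of $W$ to the right end one at a time, using \eqref{pauli}. A contraction of two letters of $W$ vanishes unless they enclose an even word, and in that case it occurs twice with opposite signs. The other contractions pair $d_aW$ with $d_aW^*$. Their signs and factors of $\epsilon$ act unitarily on these operators. Hence
\begin{equation}\label{poincare}
|\varphi(WW^*)-(-1)^k\varphi(W^*W)|\le2\sum_a\|d_aW\|_\HS^2 .
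\end{equation}

We may assume that the $y_a$ are finite matrices with $\sum y_a^2\le1$. Let $Z=\sum X_a\otimes y_a$. For a unit vector $v$ and an orthonormal basis $\alpha$, put $W_\alpha=\langle\alpha|Z^k|v\rangle$ and
\[
a_k^2=\sup_v\sum_\alpha\varphi(W_\alpha^*W_\alpha),\qquad b_k^2=\sup_v\sum_\alpha\varphi(W_\alpha W_\alpha^*),\qquad c_k=\sqrt2\sum_{j<k}a_jb_{k-1-j}.
\]
We have $d_aW_\alpha=\sum_j\langle\alpha|Z^j(P\otimes y_a)Z^{k-1-j}|v\rangle$. So the right side of \eqref{poincare}, summed over $\alpha$, is at most $c_k^2$. For odd $k$ this gives $a_k,b_k\le c_k$. For even $k$ it gives $b_k\le a_k+c_k$, and Cauchy-Schwarz gives $a_k^2\le a_{k-1}a_{k+1}$.

Form the generating polynomials $a(z),b(z),c(z)$, from degree $1$ up to any odd degree. For $z\ge0$ these inequalities imply $a,b\le2c$, and therefore $c\le\sqrt2\,z(1+2c)^2$. By continuity in $z$ we get $c<1/2$ for $z\le1/12$. Thus $a_k\le12^k$. Since $\varphi$ is faithful, $\|Z\|\le12$.
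\end{proof}

It follows that $\|B_1\|\le C$. The rest of the generator is anti-Hermitian, so
\begin{equation}\label{Rbound}
\|R(t,t')\|\le e^{C|t-t'|}\qquad\text{uniformly in }D .
\end{equation}
The other property of our perturbation is that bilinear matrices become constants. It is proved in appendix \ref{app}, using only what we have established so far.

\begin{lemma}\label{pin}
Let $t$ be real, and let $w\in M_D$ and $x\in\cB$ be bounded uniformly in $D$. Then $q=D^{-1}\sum_{a,b\le D}w_{ab}X_a(t)\,x\,X_b$ satisfies $\|(q-\E q)\Omega\|\to0$ as $D\to\infty$.
\end{lemma}

\subsection{Integration by Parts}\label{sec:ibp}

Let $\kappa$ be the convolution of a centered Gaussian density with $\frac12{\rm sech}(\pi t)1_{|t|\le T}$. Set $f(t)=\kappa(t+i/2)+\kappa(t-i/2)$. This is real, and it tends to the Gaussian in $L^1$ as $T\to\infty$. So such functions form an approximate identity with $\|f\|_1\le2$. Define the smeared letters
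\[
\xi_a(t)=\int f(t'-t)X_a(t')\,dt' .
\]
Until section \ref{sec:unsmear}, constants may depend on $f$ and on a bound for the times.

Integrate \eqref{pauli} against a translate of $\kappa(\cdot\mp i/2)$ and use the KMS condition. This gives the following rule.\footnote{In the language of free probability, $\cG$ is a Stein kernel \cite{free}.}
\begin{quote}
A letter $\xi_a$ at either end of a face may be erased, provided we sum over all ways of replacing another letter of that face, of flavor $b$, by $2\hat\cG_{ba}$.
\end{quote}
We say that $\xi_a$ \emph{hits} the other letter. The line $\cG$ depends on the two letters. It is an integral of $R$ against weights with Gaussian decay, so by \eqref{Rbound} it is bounded uniformly in $D$. The rule applies term by term to Dyson series. Also, $\xi_a$ is analytic in time. Hence $\xi_aP=\xi_a'P$ for operators $\xi'_a$ that commute with $\cM$ and obey \eqref{bessel}.

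All our error estimates come from one inequality. Let $K,L$ be flavor vectors of Hilbert-Schmidt operators, and let the \emph{fork} $\Lambda_a$ be $D^{-1/2}$ times any one of
\[
\sum_eX_eK_aL_e,\qquad\sum_eK_eX_aL_e,\qquad\sum_eK_eL_aX_e .
\]
Then
\begin{equation}\label{fork}
\|\Lambda\|\le CD^{-1/2}\|K\|\,\|L\| ,
\end{equation}
and the same holds with $\xi$ in place of $X$. For the first sum, take a singular value decomposition $K_a=\sum_js_j|p_j\rangle\langle q_j|$. By \eqref{bessel} the $j$th term has norm at most $Cs_j(\sum_e\|L_e^*q_j\|^2)^{1/2}$, and these add up to at most $C\|K_a\|_\HS\|L\|$. The third sum is similar. For the second, \eqref{bessel} gives $\sum_a\|K_eX_aL_e\|_\HS^2\le C\|K_e\|_\HS^2\|L_e\|_\HS^2$, and we apply Cauchy-Schwarz in $e$.

We will study the propagator $\partial_tU(t,t')=({\sf V}_0+B(t))U(t,t')$, $U(t',t')=\Pi$, on the flavors of the unperturbed system. There are two cases:
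\begin{itemize}
\item[(I)] $B(t)=B[\xi(t)]$;
\item[(II)] $B(t)$ is the fixed line $B_2[\xi(0)]$ or $B_3[\xi(0)]$, and ${\sf V}_0$ is omitted.
\end{itemize}
In both cases $U$ is bounded, by Lemma \ref{khin}. When a letter inside $U$ or $\cG$ is hit, Duhamel's formula cuts that line in two at an intermediate time. This creates a \emph{vertex}, of weight $D^{-1/2}$, at which three bounded lines and one letter meet.

A \emph{slice} of a line $L$ is an element of $\cM$ obtained from $D^{-1}\sum w_{ab}L_{ba}$, with $\|w\|_2\le1$, by taking a matrix element of one tensor factor between unit vectors. Slices of bounded lines are bounded. Let $x$ be a slice of $U$ or $\cG$, or the adjoint of one, and let $\delta_ax$ be the result of letting $\xi_a$ hit its letters. Then
\begin{equation}\label{slow}
\|\delta_ax\|\le CD^{-1/2}.
\end{equation}
Indeed, $w/D$ has bounded trace norm, so we may replace it by a matrix of rank one and norm one. A matrix element of $\delta_ax$ is then a time integral of a vertex whose three lines are applied to unit vectors. So \eqref{fork} applies.

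A \emph{test line} $Y$ is a sum of a fixed number of terms $w\otimes x\otimes y$. Here $w$ is bounded, and each of $x,y$ is a bounded constant or one of the elements in \eqref{slow}. With $L=U(t,0)Y$, we have in case (I)
\begin{equation}\label{start}
\Theta(B(t)L)=\frac{2iJ}{D^{3/2}}\sum_{a,b\le D}\Tr P\epsilon\big(\xi_b\hat L_{aa}\xi_b+\xi_b\xi_a\hat L_{ba}+\hat L_{ba}\xi_a\xi_b\big).
\end{equation}
In case (II) only one of the last two terms is present. In each term we erase an outer letter $\xi_b$, and then the other explicit letter. Factors of $\epsilon$ are unitary and we suppress them. There are five possible outcomes.

\begin{enumerate}
\item \emph{The first letter hits the second.} This gives $D^{-3/2}$ times a Hilbert-Schmidt pairing of $\hat\cG$ with $\hat L$. It is $O(D^{-1/2})$.

\item \emph{The first letter hits $Y$.} Let $L^0=Uw$ and $S_b=(\delta_bx)Py$, so that $\|S_b\|_\HS\le CD^{-1/2}$. The first two terms of \eqref{start} give
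\[
D^{-3/2}\sum_a\Tr\Big(\check L^0_{aa}\sum_bS_b\xi_b'\Big),\qquad D^{-3/2}\sum_b\Tr\Big(\sum_a\check L^0_{ba}\xi_a'^*\,S_b\Big).
\]
The $S_b$ share the right factor $Py$, so \eqref{bessel} gives $\|\sum_bS_b\xi'_b\|_\HS\le C$. Cauchy-Schwarz gives $\|\sum_a\check L^0_{ba}\xi_a'^*\|_\HS\le C\sqrt D$. Both expressions are thus $O(D^{-1/2})$. The third term is the mirror image of the second.

\item \emph{The first letter hits $U$ and the second hits $Y$.} For fixed $a,b$ we have a fork paired with a vector of norm $O(D^{-1/2})$. By \eqref{fork} the total is $O(D^{-3/2}D^2D^{-1})=O(D^{-1/2})$.

\item \emph{The first letter hits $U$ and the second hits one of the three resulting lines.} There are now two vertices joined by one line. The other two lines at each vertex end on a $P$, with flavor $a$ or $b$. For fixed $a,b$ this is a matrix element of a bounded line between two forks. The total is again $O(D^{-1/2})$.

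\item \emph{The first letter hits $U$ and the second hits the letter at the new vertex.} Four lines now meet at the vertex. Up to a constant factor the result is the melon
\begin{equation}\label{melon}
D^{-2}\sum_{a,b,c,e\le D}\Tr\big(L^1_{ca}L^2_{eb}L^3_{ca}L^4_{eb}\big).
\end{equation}
The $L^j$ are $\check U(t,t')$, the matrix $\hat{L}$ of the line $U(t',0)Y$, and two matrices $\hat\cG$, each written with its flavor at the vertex first.
\end{enumerate}
So $\Theta(B(t)U(t,0)Y)$ is an integral of melons over $0\le t'\le t$, up to $O(D^{-1/2})$.

\subsection{Closing the Equation}

The lines in \eqref{melon} are still operator-valued. We now show that they can be replaced by constants.

Each $L^j$ is a tensor with one flavor-matrix leg and two Hilbert space legs, and \eqref{melon} is their tetrahedral contraction. Let $\bf F$ and $\bf H$ be the Hilbert ultraproducts over $D$ of the flavor matrices and of $\cH$. Let $[L^j]$ be the orthogonal projection of the sequence $L^j$ onto ${\bf F}\otimes{\bf H}\otimes\overline{\bf H}$. The limit of \eqref{melon} is the contraction of the $[L^j]$. Indeed, on each of the six edges we may project onto the singular vectors of an adjacent tensor with singular value above $\eta$. These projections have bounded rank, and by the cut bound they change either contraction by $O(\eta)$.

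The limit also commutes with the time integrals, because the melons are equicontinuous in time. To see this, contract the flavor leg of $L^j$ with a matrix $w$. The result is bounded by $C\tr|w|$. Its time derivatives are bounded by $C\|w\|$, because $\|B_{ab}\|\le C(\delta_{ab}+D^{-1/2})$. Splitting $w$ by the size of its singular values gives H\"older continuity in the operator norm that appears in the cut bound.

Contracting two legs of $[\check U]$ or $[\hat\cG]$ leaves a bounded flavor matrix, or a vector $x\Omega$ with $x$ as in \eqref{slow}. So the norms of these tensors, and of the components considered next, can be computed by pairing with test lines.

Let ${\bf B}\subset{\bf H}$ be the closed span of the bounded constants. Let $\bar U(t-t')$ be the projection of $[\check U(t,t')]$ onto $\bf B$ in both Hilbert space legs. It is a conditional expectation of $U$, and so it is bounded. The constant lines under $\Pi$ form two copies of a subalgebra $\cN'\subset\cN$, one acting on $u$ and one on $u^*$. This algebra contains the couplings. \emph{We define $G$ to be the conditional expectation onto $\cN'$ of the limiting two-point function of $\psi$.} By \eqref{apriori} its measure has finite second moment and mass $1$.

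If $x,y$ are factors of a test line, the rule and \eqref{slow} give
\begin{equation}\label{wick}
\frac1D\sum_{a,b}w_{ab}\,\varphi\big(\xi_a(t)\,x\,\xi_b(t')\,y\big)=\frac2D\sum_{a,b}w_{ab}\Tr(Px\,\hat\cG_{ba}\,y)+o(1).
\end{equation}
If $x$ is a constant, Lemma \ref{pin} allows us to replace $y$ by $\E y$. If $y$ is a constant, we move $\xi_b(t')y$ to the front by the KMS condition, and can then replace $x$ by $\E x$. The same argument applies to the rule at the right end of a face. Therefore \emph{projecting one Hilbert space leg of $[\hat\cG]$ onto $\bf B$ also projects the other}. By \eqref{wick}, what remains is a smeared two-point function.

Suppose now that we replace $\check U(t,t')$ by $\bar U(t-t')$ in \eqref{melon}. Going around the trace from this line, both $\cG$'s are projected onto constants. The melons then become the planar Wick contractions of $B(t)\bar U(t-t')B(t')$, paired with $U(t',0)Y$. Call the sum of these contractions $M(t-t')$. It is a constant line, linear in $\bar U$. In case (I) its first copy is
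\begin{equation}\label{self}
M_1=-J^2\big[\cT(G_>,G_>,\bar U_1)-\cT(G_>,\bar U_2,G_<)+\cT(\bar U_1,G_<,G_<)\big].
\end{equation}
The three terms come from $B_2$, $B_1$ and $B_3$. Here $\bar U_1,\bar U_2$ are the two copies of the $\psi\psi$ block of $\bar U$. The functions $G_>$ and $G_<$ are $G(it)$ and $G(1+it)$, smeared with $f$ in both times. In both cases $\|M\|\le C\|\bar U\|$, with $C$ \emph{independent of $f$}.

Let $\nu(t)=\|[\check U(t,0)]-\bar U(t)\|$. Take a test line $Y$ of unit $\|\cdot\|_2$ norm which is orthogonal to the constant lines, and consider $\partial_t\Theta(U(t,0)Y)$. By time translation invariance, the replacement just made costs at most $C\nu(t-t')$. The main term is
\[
\Theta(M\,U(t',0)Y)=\Theta(U(t',0)\,YM),
\]
which is at most $C\nu(t')$ because $YM$ is still orthogonal to the constants. The ${\sf V}_0$ term is likewise at most $C\nu(t)$. Integrating and taking the supremum over $Y$ gives $\nu(t)\le C\int_0^t\nu$. So $\nu=0$. Taking $Y$ constant now yields
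\begin{equation}\label{dyson}
\partial_t\bar U={\sf V}_0\bar U+M*\bar U .
\end{equation}

\subsection{Removing the Smearing}\label{sec:unsmear}

The lines $B_2$ and $B_3$ need not be bounded uniformly in $D$, and this is why we included case (II). In that case \eqref{dyson} is solved by a series $\sum_km_kt^{2k}/(2k)!$ with $\|m_k\|\le C^k$, by the Catalan recursion. So the limiting spectral distribution of $iB_2[\xi]$ lies in a bounded interval that does not depend on $f$. Its second moment is the Wick value of
\[
J^2D^{-2}\sum_{a,b}\varphi(\xi_a\xi_b\xi_b\xi_a).
\]
By Lemma \ref{pin}, applied to the inner pair, this is also the limit of the actual second moments. Hence the part of $B_2[\xi]$ outside a slightly larger interval has $\|\cdot\|_2\to0$. The same holds for $B_3$.

Call a line \emph{null} if its $\|\cdot\|_2$ norm tends to zero as $D\to\infty$. We have shown that, under $\Pi$, the line $B[\xi]$ is a null line plus a line of norm at most $C_0$, with $C_0$ independent of $f$.

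The modular group of $\Theta$ translates the two tensor factors oppositely in time. If $A_h$ is the Gaussian average of a line $A$ over this group, with width $h$, then
\begin{equation}\label{strong}
\|cA\|_2\le\|c\|\,\|A-A_h\|_2+C_h\|A\|\,\|c\|_2 .
\end{equation}
By \eqref{apriori}, $D^{-1}\sum_{a\le D}\|\dot X_a\Omega\|^2\le C$. So smearing or shifting the letters of $B[X]$ over short times changes it little in $\|\cdot\|_2$, uniformly in $D$. For $B_1$ this follows from \eqref{bessel}. For $B_2$ and $B_3$ it follows from \eqref{strong}, applied to the product of the two letters. In particular $B[X]$ is also a null line plus a line of norm at most $C_0$.

Let $f_j$ be an approximate identity as above, with smeared letters $\xi_j$. Average the bounded part of $B[\xi_j]$ over the modular group with a narrow Gaussian. This gives analytic lines $\tilde B_j$ of norm at most $C_0$. Both $B[X]-\tilde B_j$ and $B[\xi_j]-\tilde B_j$ have the form $c+r$, with $r$ null, $\|c\|\le2C_0$, and $\lim_D\|c\|_2\to0$ as $j\to\infty$.

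Let $\tilde U_j$ be the propagator of ${\sf V}_0+\tilde B_j(t)$. It is analytic, so $r\tilde U_j$ is null. Applying \eqref{strong} to one factor at a time in its Dyson series shows that $\lim_D\|c\,\tilde U_j\|_2\to0$. Since $R$ and $U$ are bounded, Duhamel's formula shows that both are close to $\tilde U_j$ in $\|\cdot\|_2$.

Thus \eqref{self} and \eqref{dyson} hold for $R$, without smearing. By \eqref{pauli}, both copies of the $\psi\psi$ block of $\bar R$ equal $G^R=G_>+G_<$. The bracket in \eqref{self} then telescopes to
\[
\cT(G_>)+\cT(G_<)=\cT(G)^R .
\]
Eliminating the bath blocks from \eqref{dyson} leaves $\dot G^R=-(\Sigma+s\cT(G))^R*G^R$. This is \eqref{SDeq}.

It remains to prove \eqref{subgrad}. Equation \eqref{grad} holds in the limit, with our $G$, for $\delta V\in\cN'$. Since $\sum_i[H,\psi_i]\psi_i=4H$, it gives
\[
\tr G'(0)=4J\Lim\frac{\langle H\rangle}N-(\Sigma,G).
\]
By \eqref{SDeq} the left side is $-(\Sigma+s\cT(G),G)$. Hence $\Lim\langle H\rangle/N=-\frac J4\int\Phi(G)\,d\tau$. Now apply the inequality $\log\tr e^{-\sH-\Delta}\ge\log\tr e^{-\sH}-\langle\Delta\rangle$ to the change of $J$ and of the couplings. The part of $(\Sigma'-\Sigma,G)$ that is quadratic in $\delta V$ is at most $2\sum\|\delta V\|_2^2$. This gives \eqref{subgrad} and completes the proof of Proposition \ref{SD}.

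\section{Conclusions}

We have shown that in the planar large-$D$ limit the uncolored tensor model has the SYK free energy at all temperatures. In this limit it has no phase transition, and its ground state energy is that of SYK. Whatever becomes of the gaps and degeneracies seen in \cite{KKS}, they do not affect the density of states at order $N$ in the exponent.

Our proof does not reach $D=n$, and it gives no explicit $n_0(D)$. Theorem \ref{ineq} holds for all sizes. But \eqref{pauli} uses the factorization of traces inside a Dyson series whose terms grow with $D$, and this needs $n\to\infty$ first.

The argument is also specific to the uncolored model. Theorem \ref{ineq} uses the fact that all four lines of the melon carry the same matrix, and we make no claim about the colored model. Finally, the free energy says nothing about level spacings, and we have not studied the singlet sector. The random matrix statistics suggested in \cite{KKS} remain to be proved.

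\appendix

\section{Selecting a Pure Phase}\label{app}

Here we construct the perturbation of section \ref{sec:planar} and prove Lemma \ref{pin}. The use of weakly coupled modes to probe correlations at unequal times follows \cite{He}. The passage from a convexity bound to concentration is a variant of Bogolyubov's approximating Hamiltonian method \cite{bog}.

For Hermitian $A$ in the Gibbs state of a Hamiltonian $\sH$, write $(A;A)=\int_0^1\langle A(\tau)A\rangle\,d\tau$. The spectral representation and the bound $(1-e^{-E})/E\ge1/(1+|E|)$ give, for any $L>0$,
\begin{equation}\label{FB}
\langle A^2\rangle\le(1+L)(A;A)+L^{-2}\langle|[\sH,A]|^2\rangle .
\end{equation}

\subsection{The Perturbation}

Add modes with energies $1,\dots,m$ and scalar couplings $1/m$, and let $\chi$ be their Majorana components. We let $m$ grow with $D$ so slowly that all errors of the form $C_mD^{-1/12}$ below tend to zero.

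For a finite real matrix $\sf Y$, let $\phi({\sf Y})$ be the limit in $n$ of $N^{-1}\log\tr\exp(-\sH-i\chi^T{\sf Y}\psi)$. Put $\|{\sf Y}\|_2^2=\lim_nN^{-1}\Tr{\sf Y}^T{\sf Y}$. Then $|\phi({\sf Y})-\phi(0)|\le\|{\sf Y}\|_2$. Choose $\sf Y$ so that
\[
\phi({\sf Y})-\sqrt D\,\|{\sf Y}\|_2^2
\]
is within $D^{-2}$ of its supremum, and add $i\chi^T{\sf Y}\psi$ to $\sH$. Comparison with ${\sf Y}=0$ gives $\|{\sf Y}\|_2\le2D^{-1/2}$.

The constants are now determined. Let $A_1,A_2,\dots$ be the Hermitian and anti-Hermitian parts, made Hermitian, of the normalized traces of monomials in their generators and the $X_a(0)$. Each $[A_j,X_a]$ has norm $O(n^{-2})$. Indeed, it is $n^{-2}$ times a sum of words whose fermionic entries are multiplied in a permuted order. Restoring the order produces only words and normalized traces of words, with bounded coefficients.

Add $n\sum_jc_j\lambda_jA_j$ to $\sH$, with $\lambda_j\in[0,1]$ and $c_j>0$ decreasing fast enough. This has the size stated in section \ref{sec:planar}. Integrating $\partial_{\lambda_j}^2\log\tr e^{-\sH}$ over $\lambda_j$ shows that $(A_j;A_j)-\langle A_j\rangle^2$ is $O(1/n)$ on average. Also $[\sH,A_j]$ is bounded in $n$. By \eqref{FB} we can choose the $\lambda_j$, for each $n$, so that all the variances tend to zero. By \eqref{eom}, each $X_a(t)$ is a norm limit of polynomials in the time zero letters and constants. So the traces of all words factorize.

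\subsection{Equal Times}

Let $\tilde u_a$ be the matrices of one Majorana tensor in $\chi$. For real $w,x$ of norm at most one, consider the bounded matrix
\[
Q=\frac iD\sum_{a,b}w_{ab}\,\tilde u_a\,x\,u_b^* ,
\]
whose entries are Hermitian. The other diagonal block is treated in the same way.

For a real $n\times n$ matrix $\sf g$, adding $n^2\tr{\sf g}^TQ$ to $-\sH$ changes $\sf Y$ by $-D^{-1}w\otimes{\sf g}\otimes x$. By our choice of $\sf Y$, there is a constant $Q_0$ such that $Q'=Q-Q_0$ satisfies
\begin{equation}\label{near}
\frac1{n^2}\log\frac{\tr\exp(-\sH+n^2\tr{\sf g}^TQ')}{\tr e^{-\sH}}\le D^{-1/2}\|{\sf g}\|_2^2+D^{-1}+o(1)\qquad(n\to\infty).
\end{equation}
Here $Q_0$ is a partial contraction of $-2\sqrt D\,\sf Y$ with $w$ and $x$, so $\|Q_0\|_2\le4$. The supremum was over all bounded sequences, so \eqref{near} is uniform for bounded $\|{\sf g}\|$. It is then uniform for bounded $\|{\sf g}\|_2$, since the part of $\sf g$ with singular values above $K$ has normalized trace norm at most $\|{\sf g}\|_2^2/K$.

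Give $\sf g$ independent Gaussian entries of variance $1/n$. Put ${\sf q}=n^{-1}\sum_{ij}(Q'_{ij})^2\le C$ and, for $0\le\lambda\le2$ and $0\le\mu\le1$,
\[
\Psi(\lambda,\mu)=n^{-2}\log{\rm Av}_{\sf g}\tr\exp\big(-\sH+n^2\lambda\tr{\sf g}^TQ'+n^2\mu\,{\sf q}\big).
\]
Since $\|\tr{\sf g}^TQ'\|\le C\|{\sf g}\|_2$, only bounded $\|{\sf g}\|_2$ contribute. Separate the $\lambda$ and $\mu$ terms by the convexity of $\log\tr\exp$, with weights $D^{-1/4}$ and $1-D^{-1/4}$. Then \eqref{near} and Jensen's inequality give, for large $n$,
\begin{equation}\label{flat}
0\le\Psi(\lambda,\mu)-\Psi(0,\mu)\le CD^{-1/4}.
\end{equation}

If $\sH'$ is minus the full exponent, then
\[
n^{-1}\sum_{ij}|[\sH',Q_{ij}]|^2\le C_m(1+\|{\sf g}\|_2^2).
\]
For the quartic term of $\sH$ this follows from \eqref{apriori} and the boundedness of $\tilde u$. For a quadratic term, anticommute the differentiated fermion to the right; the bound then involves only the $\|\cdot\|_2$ norm of the coupling. For the $\mu$ term, note that $[Q_{kl},Q_{ij}]=(Dn)^{-1}(\delta_{ik}T_{lj}+\delta_{jl}T'_{ik})$, where $T$, $T'$ and their transposes are bounded bilinear matrices. The trace perturbation contributes $o(1)$.

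Gaussian integration by parts gives $\partial_\lambda\Psi=\lambda n^{-1}\sum_{ij}(Q'_{ij};Q'_{ij})$, while $\partial_\mu\Psi=\langle{\sf q}\rangle$, both averaged in the tilted measure. By \eqref{FB}, for $1\le\lambda\le2$,
\[
\partial_\mu\Psi\le(1+L)\,\partial_\lambda\Psi+C_mL^{-2}.
\]
Integrate over $1\le\lambda\le2$ and $0\le\mu\le1$, use \eqref{flat}, and take $L=D^{1/12}$. By convexity in $\mu$, in the Gibbs state of $\sH$ itself we get
\begin{equation}\label{equal}
\langle{\sf q}\rangle\le\Psi(0,1)-\Psi(0,0)\le C_mD^{-1/6}.
\end{equation}
By linearity and density, the corresponding bound on the distance from $\cB$ holds for all bounded complex $w$ and all bounded $x\in\cB$.

\subsection{Unequal Times}

Write $q(t)$ for the bilinear of Lemma \ref{pin}. Fix $t_0$ and let $z=(q(t_0)-\E q(t_0))^*$. The function $h(t)=\varphi(q(t)z)$ is analytic in the strip $-1<{\rm Im}\,t<0$. It and its derivative are bounded there uniformly in $D$, by the maximum principle.

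Let $h_E$ be the same function with $X_a(t)$ replaced by the matrix built from the extra mode $b$ of energy $E$. Since $\E z=0$, \eqref{equal} gives $|h_E(0)|\le C_mD^{-1/12}$. The sum $h_E(0)+h_E(-i)$ is computed by \eqref{pauli}, and only the letters of $z$ at time $t_0$ contribute. By \eqref{Rbound} and Cauchy-Schwarz in the flavor sum, $\|\partial z\|\le CD^{-1/2}$. So $h_E(-i)$ is small too.

The equation of motion of $b$ gives
\[
e^Eh_E(-i)-h_E(0)=-\frac1m\int_0^1e^{E\tau}h(-i\tau)\,d\tau+O(e^E\|{\sf Y}\|_2).
\]
Hence, in the limit $D\to\infty$, the integral vanishes for every positive integer $E$. By the Weierstrass approximation theorem the limit of $h$ vanishes on the imaginary segment. It therefore vanishes in the strip and, by the derivative bound, on its boundary.

In particular $\|z\Omega\|^2=h(t_0)\to0$. The adjoint of $q$ is a time translate of a bilinear of the same form, so this proves Lemma \ref{pin}.

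\end{document}
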